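# On Admissible Wavelet Estimators That Use Neighboring Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliding-window methods such as NeighCoeff and NeighBlock estimate each wavelet coefficient with the help of its neighbors. We ask whether such a rule can be admissible, and how much help it can then obtain. We work in the Gaussian sequence model, with periodic resolution levels treated separately. We construct proper Bayes rules with overlapping windows, and find the exact asymptotic trade-off between risk at zero and maximum risk. On this scale, a window that moves one position at a time and sees $r$ neighbors on each side is at best worth a block of $r+1$ coefficients. For admissible rules the value is $r+1$ when $r\le3$, but only $8-16/(r+1)$ when $r>3$. If the rule depends on the neighbors only through their magnitudes, the ceiling of eight holds for every centered window short of the whole level. Such admissible rules pay the same logarithmic price for adaptation over Besov bodies as term-by-term thresholding. The price disappears, for $p\ge2$, when the window moves in steps of order $\log n$. The lower bounds come from the complex zeros of a Laplace transform associated with the prior.

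**Keywords:** Admissibility; Adaptivity; Bayes Rule; Block Thresholding; Sliding Window; Wavelet.

**AMS Subject Classification:** Primary 62C15, Secondary 62G05, 62G20.

## 1 Introduction

Consider nonparametric regression in its wavelet sequence form

$$y_{jk}=\theta_{jk}+n^{-1/2}z_{jk},\qquad j\ge0,\quad k=1,\dots,2^j,\tag{1}$$

where the $z_{jk}$ are independent standard normal variables. The array $\theta$ is to be estimated under squared error loss.

Rules that treat the coefficients one at a time lose a logarithmic factor when the smoothness of $\theta$ is unknown. Block thresholding removes this factor by pooling information; see Hall, Kerkyacharian and Picard [14] and Cai [5, 6]. Cai [7] proved that rate-optimal adaptation requires pooling of the order of $\log n$ coefficients, and that this order is attainable.

Cai and Silverman [8] let the blocks overlap. Their NeighCoeff rule uses a window of three coefficients that moves one position at a time. Their NeighBlock rule uses a window of about $\log n$ coefficients that moves by half its length, and it may be averaged over all positions of the blocks. The motivation is a prior belief that signal in one coefficient makes signal in its neighbors more likely. This raises a question. *Is there a prior whose Bayes rule has a sliding window, and does that rule keep the benefit of pooling?* Since admissible rules are generalized Bayes (Brown [3]), this is also the question whether the sliding-window design is compatible with admissibility.

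Earlier work does not settle it. Independent priors on disjoint blocks, as in Abramovich, Besbeas and Sapatinas [1], give Bayes rules without overlap. Portilla et al. [17] estimate the center of each window under a separate local model, which need not produce a Bayes rule for the whole vector. For Markov priors, spatial mixing makes the posterior mean approximately local; see Xi [18]. Gribonval and Nikolova [12] showed that two particular families of overlapping shrinkage formulas are in general not proximity operators, and hence are not posterior means. Their result does not concern other formulas, or the risks that can be achieved.

We show that admissible rules with overlapping windows exist, but that their performance is governed by the *step* through which the window moves. Widening the window gains at most a constant factor, which we determine. Our bounds cover all rules whose windows are at most a small power of $n$ in width. For rules driven by magnitudes, they need only that each estimate ignore the single most distant coefficient at its level. In particular, an admissible magnitude rule that treats all positions alike cannot be rate adaptive, even if it pools every coefficient except that one. For these rules the pooling requirement $\log n$ of [7] is therefore replaced by a window covering the entire level.

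Section 2 sets out the notation and constructs the admissible rules. Section 3 gives the lower bound and the exact value of a window at one resolution level. Section 4 derives the rates of adaptation over Besov bodies. Proofs are in Section 5.

## 2 The estimation method

### 2.1 Notation and conventions

After rescaling, one level of (1) is an observation $y\sim N(\theta,I_N)$ with $N=2^j$. We use periodic boundary conditions, so indices are taken modulo $N$. Write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbf 1_A$ for the indicator vector of a set $A$. The risk per coefficient of a rule $\delta$ is

$$R(\delta,\theta)=N^{-1}E_\theta|\delta(y)-\theta|^2 .$$

Let $L_0\le N$ be a power of two, and divide the level into $m=N/L_0$ consecutive blocks $b_0,\dots,b_{m-1}$. We use the following terms.

- A rule has **step** $L_0$ if it commutes with the cyclic shift by $L_0$ positions.
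- It has **reach** $r$ if its estimate on $b_i$ depends only on the data in $b_{i-r},\dots,b_{i+r}$. We then write $\ell=r+1$ and $L=\ell L_0$.
- It is a **magnitude rule** if changing the sign of any $y_i$ changes the sign of $\delta_i$ and leaves the other estimates unchanged.
- It is a **shrinker** if $|\delta_i(y)|\le|y_i|$ for all $i$ and $y$.

NeighCoeff is a magnitude shrinker with step 1 and reach 1. NeighBlock with a dyadic block length $L_0$ is one with step $L_0$ and reach 1. Averaging NeighBlock over all block positions gives step 1 and reach of order $\log n$.

A rule is **generalized Bayes** if, almost everywhere,

$$\delta=\nabla K,\qquad K=\log\Lambda,\qquad \Lambda(y)=\int e^{\theta\cdot y}\,\nu(d\theta),\tag{2}$$

where $\nu$ is a probability measure and $\Lambda$ is finite on $\mathbb R^N$. The prior, possibly improper, is $e^{|\theta|^2/2}\nu(d\theta)$. Every admissible rule has this form (Brown [3], Theorem 3.1.1). Admissibility always means admissibility among all rules, with no restriction on the competitor's window. We use the continuous version of (2), which inherits any of the four properties above.

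### 2.2 The NeighBayes procedure

Let $G$ be a nonzero finite measure on $\mathbb R^L$, and suppose $\ell\le m$. The procedure has three stages.

1. Form the overlapping windows $B_i=b_i\cup\dots\cup b_{i+r}$, for $i=0,\dots,m-1$. Every coefficient lies in $\ell$ of them.

2. In each window compute $d(y_{B_i})$, where $d$ is the posterior mean under $G$ *for noise variance $\ell$*:
$$d(x)=x+\ell\,\nabla\log g(x),\qquad g(x)=\int e^{-|x-v|^2/2\ell}\,G(dv).$$

3. Estimate each coefficient by the average of its $\ell$ estimates.

We consider two versions, indexed by $\omega\in\{1,2\}$. Given a threshold $T\ge\sqrt L$, let $G$ consist of a unit mass at the origin together with the density

$$w\,(2\pi\ell)^{-L/2}\,e^{-|v|}\,I(|v|\ge\omega T).$$

**Shrinking version** ($\omega=1$): take $w=\ell^{-1}\exp\{-(T+\Delta+1)^2/2\ell\}$, where $\Delta=22\ell\sqrt L$.

**Overshooting version** ($\omega=2$): take $w=1$.

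**Theorem 1** *For every such $G$, the NeighBayes rule has step $L_0$ and reach $r$, and is the posterior mean of $\theta$, at noise variance one, under a proper prior on $\mathbb R^N$. The two versions above are admissible magnitude rules, and the first is a shrinker.*

**Remark 1:** Stage 3 is the averaging device of Coifman and Donoho [9]. Inflating the variance in stage 2 makes the average exactly Bayes. The marginal density of $y$ is proportional to $\prod_i g(y_{B_i})$, a product of experts in the sense of Hinton [15]. With $L_0=r=1$, the rule uses exactly the same three coefficients as NeighCoeff.

## 3 Optimality at a single resolution level

### 3.1 A constrained risk inequality

An adaptive estimator must have very small risk at a level containing no signal, without having large risk when signal is present. For a single normal mean, risk $\epsilon$ at zero costs a maximum risk of about $2\log(1/\epsilon)$; see Bickel [2] and Brown and Low [4]. We study this trade-off for rules of step $L_0$ under either of two conditions.

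**(A)** $\delta$ is a magnitude rule, $m\ge2$, and for every $i$ the estimate $\delta_i$ does not depend on $y_{i+N/2}$.

**(B)** $\delta$ has reach $r$, and $m>3r$.

For $\omega\in\{1,2\}$ define

$$\kappa_\omega(\ell)=\begin{cases}\ell,&\ell\le2\omega,\\ 4\omega-4\omega^2/\ell,&\ell\ge2\omega.\end{cases}$$

**Theorem 2** *Let $\delta$ be a generalized Bayes rule of step $L_0$. Suppose that $0<\epsilon<1\le\rho$ and*

$$R(\delta,0)\le\epsilon,\qquad R(\delta,t\mathbf 1)\le\rho\quad\text{for }0\le t\le5\sqrt\rho .$$

*Put $\omega=1$ if $\delta$ is a shrinker, and $\omega=2$ otherwise. There is an absolute constant $C$ such that, under (A),*

$$\log(1/\epsilon)\le L_0\,(2\omega\rho+C\rho^{3/4}),\tag{3}$$

*and, under (B), both*

$$\log(1/\epsilon)\le L_0\,(2\omega\rho+C\rho^{3/4})+4\log\ell\tag{4}$$

*and*

$$\log(1/\epsilon)\le L_0\,\{\tfrac12\kappa_\omega(\ell)\rho+C\ell\rho^{3/4}\}.\tag{5}$$

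Neither the width of the window nor the dimension $N$ appears in (3).

### 3.2 The exact value of a window

Let $\epsilon\to0$ and $m\to\infty$, with $L_0=o(\log(1/\epsilon))$. We say that a class $\mathcal D$ of rules of step $L_0$ has **effective size** $\kappa$ if, along every such sequence,

$$\inf_{\delta\in\mathcal D:\ R(\delta,0)\le\epsilon}\ \ \sup_{\theta\in\mathbb R^N}R(\delta,\theta)\ \sim\ \frac{2\log(1/\epsilon)}{\kappa L_0}.$$

The right side is what thresholding achieves on disjoint blocks of length $\kappa L_0$.

**Theorem 3** *For each fixed $r\ge0$, among rules of step $L_0$ and reach $r$:*

*(i) the class of all rules has effective size $r+1$;*

*(ii) the admissible rules have effective size $\kappa_2(r+1)$;*

*(iii) the admissible shrinkers have effective size $\kappa_1(r+1)$.*

*Among rules of step $L_0$ satisfying (A), the admissible rules have effective size $8$ and the admissible shrinkers have effective size $4$.*

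Part (i) is an elementary benchmark, included for comparison. Some values are shown in Table 1.

**Table 1: Effective size of a window**

| Reach $r$ | 0 | 1 | 2 | 3 | 4 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| All rules | 1 | 2 | 3 | 4 | 5 | 8 | $\infty$ |
| Admissible rules | 1 | 2 | 3 | 4 | 4.8 | 6 | 8 |
| Admissible shrinkers | 1 | 2 | 8/3 | 3 | 3.2 | 3.5 | 4 |

**Remark 2:** With step 1, admissibility costs nothing on this scale exactly when the window has at most seven coefficients. Among shrinkers, the three-coefficient window of NeighCoeff is the widest for which it costs nothing.

## 4 Adaptation over Besov bodies

We return to model (1). For $\alpha,M>0$ and $p,q\in[1,\infty]$, the Besov body $\Theta^\alpha_{p,q}(M)$ is the set of square-summable arrays with

$$\sum_j\big(2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big)^q\le M^q,$$

with the usual change when $q=\infty$. We assume $\alpha>1/p-1/2$. The minimax rate is then $n^{-2\alpha/(1+2\alpha)}$ (Donoho and Johnstone [10]).

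An estimator is *levelwise* if $\hat\theta_j=n^{-1/2}\delta^{(j)}(n^{1/2}y_j)$ for rules $\delta^{(j)}$ that may depend on $n$. If such an estimator is admissible over all square-summable arrays and has finite risk at zero, then each $\delta^{(j)}$ is admissible, and so is generalized Bayes.

**Theorem 4** *Let $\gamma>0$, and let $L_0=L_0(n)\le\log n$ be a power of two. Let $\hat\theta$ be levelwise. Suppose that, whenever $2^j\ge(\log n)^2$, the rule $\delta^{(j)}$ is generalized Bayes, has step $L_0$, and satisfies either (A), or (B) with $r+1\le n^{\gamma/8}$. If*

$$E_0\|\hat\theta\|_2^2=O(n^{-2\alpha/(1+2\alpha)-\gamma}),\tag{6}$$

*then, for some $c>0$ and all large $n$,*

$$\sup_{\Theta^\alpha_{p,q}(M)}E\|\hat\theta-\theta\|_2^2\ \ge\ c\Big(\frac{\log n}{nL_0}\Big)^{2\alpha/(1+2\alpha)}.$$

Condition (6) holds for some $\gamma>0$ whenever $\hat\theta$ is within a logarithmic factor of the minimax rate on some Besov body of smoothness greater than $\alpha$.

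NeighBayes attains this bound when $p\ge2$. Fix $r$ and $\omega$, and estimate the levels $j\ge J=\lceil\log_2n\rceil$ by zero. For $j<J$, use step $L_0$ and reach $r$ if $2^j\ge(3r+1)L_0$. Otherwise treat the level as a single window, with $\ell=1$ and $L=2^j$. In each case take $T^2=C_1(L+\log n)$, where $C_1$ is a sufficiently large constant depending only on $r$.

**Theorem 5** *For $L_0\le\log n$ this estimator is admissible in model (1), has risk $O(n^{-1})$ at zero, and satisfies*

$$\sup_{\Theta^\alpha_{p,q}(M)}E\|\hat\theta-\theta\|_2^2\le C\Big(\frac{\log n}{nL_0}\Big)^{2\alpha/(1+2\alpha)}$$

*for all $\alpha,M>0$, $p\in[2,\infty]$ and $q\in[1,\infty]$. If instead every level $j<J$ is treated as a single window, the estimator is admissible and the bound is $Cn^{-2\alpha/(1+2\alpha)}$.*

**Remark 3:** By Theorem 4, no levelwise magnitude estimator has all four of the following properties, where (b) and (c) refer to levels with $2^j\ge(\log n)^2$:

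- (a) it is admissible;
- (b) it has step 1;
- (c) each estimate ignores the most distant coefficient at its level;
- (d) it attains the minimax rate for two values of $\alpha$.

For $p\ge2$, any three are compatible. Theorem 5 gives (a), (b), (c) with $L_0=1$. It gives (a), (c), (d) with $L_0\asymp\log n$, which is an admissible counterpart of NeighBlock. It gives (a), (b), (d) with single windows. Finally, averaging the second of these estimators over block positions gives (b), (c), (d), by convexity of the loss. Thus NeighCoeff and NeighBlock have admissible counterparts with the same rates for $p\ge2$, while the averaged NeighBlock of [8, Remark 3] has none.

**Remark 4:** The results concern exact admissibility and exact windows. They do not measure how much an inadmissible rule can be improved, and they do not apply to Bayes rules that depend weakly on the whole level. We do not know whether Theorem 4 extends to rules that both use the signs of the neighbors and have reach larger than a small power of $n$.

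## 5 Proofs

### 5.1 Properties of the NeighBayes rule

In this subsection $C$ depends only on $\ell$. We use the standard bounds, for $Z\sim N(0,I_L)$ and $u\ge0$,

$$Ee^{u|Z|}\le e^{u\sqrt L+u^2/2},\qquad \Pr(|Z|\ge\sqrt L+u)\le e^{-u^2/2},\qquad Ee^{-u|Z|}\ge e^{-u\sqrt L}.\tag{7}$$

Put $Q(x)=e^{|x|^2/2\ell}g(x)$. This is the Laplace transform of a finite measure. Hence $\log Q$ is convex, and $d=\ell\nabla\log Q$.

**Lemma 1** *For either version of the procedure:*

*(a) $|d(x)-x|\le T+C\sqrt L$ for all $x$;*

*(b) $E|d(\mu+Z)|^2\le\exp\{3T|\mu|-\kappa_\omega(\ell)T^2/2\ell+CT\sqrt L\}$ for all $\mu\in\mathbb R^L$;*

*(c) $d(x)=\beta(|x|)x$ with $\beta\ge0$, and $\beta\le1$ when $\omega=1$.*

*Proof.* Let $\xi\sim N(0,\ell I_L)$, and let $\xi_1$ be its component in the direction of $x$. Then

$$g(x)=e^{-|x|^2/2\ell}+wg_1(x),\qquad g_1(x)=E\big[e^{-|x+\xi|};\ |x+\xi|\ge\omega T\big].$$

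So $Q=1+Q_1$ with $Q_1=we^{|x|^2/2\ell}g_1$. In both versions,

$$-(2-\omega)T^2/2-CT\sqrt L\ \le\ \ell\log w\ \le\ -(2-\omega)T^2/2.\tag{8}$$

(a) We first show that

$$-T^2/2-CT\sqrt L\ \le\ \ell\log g(x)+\ell|x|\ \le\ C\sqrt L.\tag{9}$$

The upper bound follows from $e^{|x|}g(x)\le e^{\ell/2}+Ee^{|\xi|}$. For $|x|\le T$, the lower bound comes from the first term of $g$. For $|x|>T$, it follows from (8) and

$$e^{|x|}g_1(x)\ge E\big[e^{-|\xi|};\ \xi_1\ge(\omega-1)T\big]\ge\exp\{-(\omega-1)T^2/2\ell-CT\}.$$

For the last step, restrict $\xi_1$ to the unit interval starting at $(\omega-1)T$, and apply (7) to the other components.

For a unit vector $\mathbf e$, convexity and (9) give

$$T\,\mathbf e\cdot d(x)\le\ell\log Q(x+T\mathbf e)-\ell\log Q(x)\le T\,\mathbf e\cdot x+T^2+CT\sqrt L.$$

This proves (a).

(b) We have $g_1(x)\le\Pr(|\xi|\ge\omega T-|x|)$. For $|x|\le T+1$, (7) and (8) therefore give

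$$\begin{aligned}\ell\log Q_1(x)&\le\tfrac12\{-(2-\omega)T^2+|x|^2-(\omega T-|x|)^2\}+CT\sqrt L\\&=-\omega T(T-|x|)+CT\sqrt L .\end{aligned}$$

Since $\log Q$ is convex and nonnegative, $\mathbf e\cdot d(x)\le\ell Q_1(x+\mathbf e)$ for every unit vector $\mathbf e$. Use this bound when $|x|\le T$, and part (a) when $|x|>T$. With $\lambda=T\min(1,2\omega/\ell)$, we obtain for all $x$

$$|d(x)|^2\le\exp\{(\lambda+2)|x|-\lambda T+CT\sqrt L\}.\tag{10}$$

Now apply (7), noting that $\lambda+2\le3T$ and $\lambda T-\lambda^2/2=\kappa_\omega(\ell)T^2/2\ell$.

(c) By spherical symmetry, $Q_1$ is an even power series in $s=|x|$ with nonnegative coefficients. Hence $d(x)=\beta(s)x$ with $\beta(s)=\ell Q_1'(s)/\{sQ(s)\}\ge0$.

Let $\omega=1$ and $s_1=T+\Delta$. For $s\le s_1$, the choice of $w$ and the bound $g_1\le1$ give

$$\beta(s)\le\ell Q_1'(s_1)/s_1\le\ell Q_1(s_1+1)\le1.$$

For $s\ge s_1$ it suffices to show that $g_1'(s)\le0$, because $\beta(s)=1+\ell g'(s)/\{sg(s)\}$. Put $v=x+\xi$ and $v_1=s+\xi_1$. Writing $g_1=Ee^{-|v|}-E[e^{-|v|};|v|<T]$, we find

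$$g_1'(s)=-E\big[e^{-|v|}v_1/|v|\big]-\ell^{-1}E\big[\xi_1e^{-|v|};\ |v|<T\big].$$

If $|\xi|\le\Delta/2$, then $v_1/|v|\ge1/3$ and $|v|\ge T$. Also $|s-|v||\le|\xi|$ always. Hence

$$\begin{aligned}e^sg_1'(s)&\le-\tfrac13Ee^{-|\xi|}+2E\big[e^{2|\xi|};\ |\xi|>\Delta/2\big]\\&\le-\tfrac13e^{-\sqrt{\ell L}}+2e^{-\Delta/2+3\sqrt{\ell L}+9\ell/2}.\end{aligned}$$

This is negative when $\Delta=22\ell\sqrt L$. ∎

**Proof of Theorem 1.** The step and reach are immediate from the construction. The rule is $\delta=\nabla\log\prod_iQ(y_{B_i})$. Each factor is the Laplace transform of a finite measure on $\mathbb R^N$, so the product is the Laplace transform of their convolution $\nu$. Thus $\delta$ is the posterior mean for $\Pi(d\theta)=e^{|\theta|^2/2}\nu(d\theta)$.

Each coordinate lies in exactly $\ell$ windows, so $\sum_i|y_{B_i}|^2=\ell|y|^2$ and

$$\int e^{-|y-\theta|^2/2}\,\Pi(d\theta)=\prod_ig(y_{B_i}).$$

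For the same reason, the generalized Hölder inequality (Finner [11]) bounds the integral of the right side over $y$ by $(\int g^\ell)^{m/\ell}$. This is finite because $g$ is bounded and integrable. So $\Pi$ is a finite measure.

By convexity,

$$|\delta(y)-\theta|^2\le\ell^{-1}\sum_i|d(y_{B_i})-\theta_{B_i}|^2.\tag{11}$$

Lemma 1(a) shows that both versions have bounded risk, and hence finite Bayes risk. Each is then the almost everywhere unique Bayes rule for its prior, and is admissible. The remaining assertions follow from Lemma 1(c). ∎

### 5.2 The zeros of the Laplace transform

In this subsection and the next, $\delta$ satisfies the hypotheses of Theorem 2, including (A) or (B). The function $\Lambda$ in (2) extends to an entire function on $\mathbb C^N$.

Let $S$ be the shift by $L_0$ positions. The functions $K\circ S$ and $K$ have the same gradient and vanish at zero, so $\Lambda\circ S=\Lambda$. In the same way, under (A), $K$ is even in each coordinate. Convexity gives $\delta(0)\cdot y\le K(y)\le\delta(y)\cdot y$. With the risk bounds and the Cauchy–Schwarz inequality, this makes all the expectations below finite.

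The following lemma is the key to the lower bounds.

**Lemma 2** *There is an entire function $h$, positive on the real line, such that*

$$\Lambda(z\mathbf 1)=h(z)^m\qquad(z\in\mathbb C).$$

*In particular, $h(0)=1$ and $|h(t+is)|\le h(t)$ for real $t$ and $s$.*

*Proof.* The case $m=1$ is trivial. Otherwise it suffices to show that every zero $z_0$ of $z\mapsto\Lambda(z\mathbf 1)$ has multiplicity divisible by $m$.

Write $i'=i+N/2$. Under either (A) or (B), $\partial_i\partial_{i'}K=0$ on $\mathbb R^N$. Hence

$$\Lambda\,\partial_i\partial_{i'}\Lambda=\partial_i\Lambda\,\partial_{i'}\Lambda\qquad\text{on }\mathbb C^N.\tag{12}$$

The ring of germs of holomorphic functions at $z_0\mathbf 1$ is a unique factorization domain. Let $F$ be a prime factor of $\Lambda$ in this ring, and write $\Lambda=F^uH$ with $u\ge1$ and $F\nmid H$. Define

$$\mathcal A(F)=\{i:\ F\nmid\partial_iF\}.$$

This set is unchanged when $F$ is multiplied by a unit. It is nonempty, because some partial derivative of $F$ vanishes at $z_0\mathbf 1$ to lower order than $F$ does.

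Substituting in (12) gives

$$uH^2\,(F\,\partial_i\partial_{i'}F-\partial_iF\,\partial_{i'}F)+F^2\,(H\,\partial_i\partial_{i'}H-\partial_iH\,\partial_{i'}H)=0.$$

So $F$ divides $\partial_iF\,\partial_{i'}F$. Since $F$ is prime, $\mathcal A(F)$ never contains both $i$ and $i'$. It follows that the shift by $N/2$ does not take $F$ to a unit multiple of itself.

The shift $S$ fixes both the point $z_0\mathbf 1$ and the function $\Lambda$. It therefore permutes the prime factors of $\Lambda$, taken up to units, and preserves their exponents. The group generated by $S$ is cyclic of order $m$, a power of two. Each of its nontrivial subgroups contains $S^{m/2}$, the shift by $N/2$. Hence every orbit of prime factors has exactly $m$ members.

The factors $F,F\circ S,\dots,F\circ S^{m-1}$ all have the same restriction to the line $\{z\mathbf 1\}$. The multiplicity of $z_0$ is therefore divisible by $m$, and an entire $m$th root exists. The root with $h(0)=1$ is positive on the real line by continuity. The final inequality follows from $|\Lambda((t+is)\mathbf 1)|\le\Lambda(t\mathbf 1)$. ∎

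Thus $h$ is a ridge function in the sense of Linnik and Ostrovskii [16], and it grows like the Laplace transform for a *single* block. The next lemma limits how abruptly such a function can leave the value 1. Put $a=\sqrt\rho\ge1$.

**Lemma 3** *Suppose that $\tau\ge0$, $\eta>0$ and*

$$|h(\tau+is)-1|\le\eta e^{2|s|}\qquad\text{for all real }s.\tag{13}$$

*Then*

$$\log(1/\eta)\le L_0\{\omega a(a-\tau)_++55a^{3/2}\}.\tag{14}$$

*Proof.* With $Z\sim N(0,I_N)$ and $0\le t\le5a$, define

$$\psi(t)=\frac{K(t\mathbf 1)}N=\frac{\log h(t)}{L_0},\qquad\bar\psi(t)=\frac{EK(t\mathbf 1+Z)}N,\qquad D(t)=\frac{E\,\mathbf 1\cdot\delta(t\mathbf 1+Z)}N.$$

Convexity of $K$ gives

$$0\le\bar\psi(t)-\psi(t)\le N^{-1}E\big[\{\delta(t\mathbf 1+Z)-t\mathbf 1\}\cdot Z\big]\le a.$$

Also $\bar\psi(t)-\bar\psi(0)=\int_0^tD$, and $D$ is nondecreasing. The risk bounds give $|D(t)-t|\le a$ and $D(0)\ge-1$. Therefore

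$$\psi(a+3\sqrt a)\ge-a+\tfrac92a-a>\log2 .$$

So there is a point $t_0\in(0,a+3\sqrt a]$ with $h(t_0)=2$. Put $t_1=t_0+\sqrt a\le5a$.

In general $\psi(t_1)-\psi(t_0)\le\sqrt a\,(t_1+a)+a$. For a shrinker, $\psi'(t)\le t$, and the difference is at most $\sqrt a\,t_1$. In either case

$$\psi(t_1)-\psi(t_0)\le\sqrt a\,(\omega a+5\sqrt a).\tag{15}$$

If $\tau\ge t_0$, convexity of $\psi$ gives $h(\tau)\ge2$. Then $\eta\ge1$ and (14) is trivial.

Otherwise consider

$$F(z)=\{h(z)-1\}\exp\{(z-t_0)^2/a\},$$

which is bounded on the strip $\tau\le\operatorname{Re}z\le t_1$ and has $F(t_0)=1$. On the left edge $|F|\le\eta e^{17a}$, since $t_0\le4a$ and $2|s|-s^2/a\le a$. On the right edge $|F|\le2e\,h(t_1)$. Hadamard's three-lines theorem and (15) give

$$\sqrt a\,\{\log(1/\eta)-17a\}\le(t_0-\tau)\log\{2e\,h(t_1)\}\le(t_0-\tau)\,L_0\sqrt a\,(\omega a+8\sqrt a).$$

Since $t_0-\tau\le(a-\tau)_++3\sqrt a$, this implies (14). ∎

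### 5.3 Proof of the constrained risk inequality

To prove Theorem 2, we obtain (13) from the small risk at zero. Here $C$ is an absolute constant.

**The case (A).** Let $c_0=\sqrt{2/\pi}=E|Z_1|$. Since $K$ is convex and even in each coordinate,

$$K(\pm c_0\mathbf 1)\le EK(Z)\le E\,\delta(Z)\cdot Z\le N\sqrt\epsilon .$$

Put $\zeta=L_0\sqrt\epsilon$. By convexity and Lemma 2, $|h|\le e^\zeta$ on the strip $|\operatorname{Re}z|<c_0$. So $e^\zeta-h$ has nonnegative real part there.

The map $z\mapsto\tan(\pi z/4c_0)$ takes this strip onto the unit disc. It fixes $0$, and takes $is$ to a point of modulus $u=\tanh(\pi|s|/4c_0)$. Carathéodory's inequality gives

$$|h(is)-1|\le(e^\zeta-1)\frac{2u}{1-u}\le(e^\zeta-1)e^{\pi|s|/2c_0}\le(e^\zeta-1)e^{2|s|}.$$

When $\zeta\le1$, this proves (13) with $\tau=0$ and $\eta=2\zeta$. When $\zeta>1$ the same holds because $|h(is)|\le1$. Lemma 3 now gives (3).

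**The case (B).** We need one more lemma.

**Lemma 4** *Assume (B). For $\tau\ge0$ and $0<\sigma\le1$, put*

$$\eta=32L^2(1+\tau)^3\sqrt\epsilon\ \sigma^{-3L/2}\exp\Big\{\frac{(\tau\sqrt L+1)^2}{4-2\sigma^2}\Big\}.$$

*If $\eta\le1$, then (13) holds.*

*Proof.* Let $A=b_0\cup\dots\cup b_r$ and $A'=A\setminus b_0$. Write $\Lambda_A(z)=\Lambda(z\mathbf 1_A)$, and similarly for $A'$.

*Step 1: a local formula for $h$.* We use the Möbius inversion familiar from Markov random fields (Grimmett [13]). Fix a real $t$. For a set $\mathcal J$ of blocks, let $\varphi(\mathcal J)$ be the value of $K$ at the vector equal to $t$ on those blocks and zero elsewhere. Write $\varphi(\mathcal J)=\sum_{\mathcal I\subset\mathcal J}V(\mathcal I)$.

The mixed difference $V(\mathcal I)$ vanishes if $\mathcal I$ is empty, or contains two blocks at cyclic distance greater than $r$. Because $m>3r$, every other $\mathcal I$ has a unique member $b_i$ with $\mathcal I\subset\{b_i,\dots,b_{i+r}\}$. Grouping the terms by this member and using shift invariance gives

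$$K(t\mathbf 1)=m\{K(t\mathbf 1_A)-K(t\mathbf 1_{A'})\}.$$

By analytic continuation,

$$h\,\Lambda_{A'}=\Lambda_A\qquad\text{on }\mathbb C.\tag{16}$$

*Step 2: a bound at two real points.* Let $c=\tau+L^{-1/2}$ and $x=\pm c\mathbf 1_A$. Let $A^+$ be the union of the blocks within distance $r$ of $A$. It has at most $3L$ elements. Let $U$ have independent coordinates, distributed as $N(0,\sigma^2)$ on $A^+$ and $N(0,1)$ elsewhere. Let $W$ be $U$ with its coordinates in $A^+$ set to zero.

The estimates on $A$ depend only on the data in $A^+$, so $K(x)=K(x+W)-K(W)$. Convexity gives

$$K(x+W)\le E[K(x+U)\mid W],\qquad K(W)\ge K(U)-\delta_{A^+}(U)\cdot U_{A^+}.$$

Hence

$$K(x)\le\int_0^1E\,x\cdot\delta(ux+U)\,du+E\,\delta_{A^+}(U)\cdot U_{A^+}.\tag{17}$$

Let $f_u$ be the density of $ux+U$ with respect to $N(0,I_N)$. Direct Gaussian calculations give

$$f_0\le\sigma^{-3L},\qquad E_0f_u^2\le\sigma^{-3L}\exp\{c^2L/(2-\sigma^2)\}\quad(0\le u\le1).$$

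By shift invariance, $E_0|\delta_{b_i}|^2\le L_0\epsilon$ for every block. Applying the Cauchy–Schwarz inequality to the two terms of (17), we obtain

$$K(x)\le(c+3)L\sqrt\epsilon\,\sigma^{-3L/2}\exp\Big\{\frac{c^2L}{4-2\sigma^2}\Big\}\le\zeta,\qquad\text{where }\zeta=\frac{\eta}{8L(1+\tau)^2}.$$

As $\zeta\le1$, it follows that $\Lambda_A(\pm c)\le1+2\zeta$. The same argument applies to $A'$.

*Step 3: a bound on a vertical line.* Write $\Lambda_A(z)=Ee^{zX}$, where $X=\theta\cdot\mathbf 1_A$ and $\theta\sim\nu$. Step 2 gives

$$|EX|\le2\zeta/c\le2\zeta L,\qquad E\cosh(cX)-1\le2\zeta.$$

The inequality $\sinh(u+v)\ge e^uv$, valid for $u,v\ge0$, shows that

$$\cosh(cX)-1=2\sinh^2(c|X|/2)\ge X^2e^{\tau|X|}/2L.$$

For $z=\tau+is$, Taylor's theorem now gives

$$|\Lambda_A(z)-1|\le|z|\,|EX|+\tfrac12|z|^2E[X^2e^{\tau|X|}]\le2\zeta L(1+|z|)^2\le\tfrac14\eta e^{2|s|}.$$

The same holds for $A'$. Taking $s=0$ and using (16) shows that $h(\tau)\le5/3$. Finally, (16) gives

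$$h-1=(\Lambda_A-1)-h\,(\Lambda_{A'}-1).$$

Since $|h(z)|\le h(\tau)$, this proves (13). ∎

The bound (14) is trivial when $\eta>1$, so it always holds for the $\eta$ of Lemma 4.

First take $\tau=0$ and $\sigma=1$. Then $\eta=32\sqrt e\,\ell^2L_0^2\sqrt\epsilon$, and (14) gives (4).

Next take $\tau=a\min(1,2\omega/\ell)$ and $\sigma^2=1/a$. Since $1/(4-2\sigma^2)\le(1+\sigma^2)/4$, we have

$$\log\eta\le\tfrac12\log\epsilon+L\tau^2/4+CLa.$$

Then (14) gives

$$\tfrac12\log(1/\epsilon)\le L_0\{\omega a(a-\tau)+\ell\tau^2/4+C\ell a^{3/2}\}.$$

For this $\tau$, the first two terms in braces sum to $\kappa_\omega(\ell)a^2/4$. This proves (5), and completes the proof of Theorem 2. ∎

### 5.4 Proof of the remaining results

**Proof of Theorem 3.** For the lower bounds on admissible rules, apply (5) or (3) with $\rho=\max\{1,\sup_\theta R(\delta,\theta)\}$, which we may assume finite. Note that $\kappa_1\le\kappa_2$. Since $L_0^{-1}\log(1/\epsilon)\to\infty$, these inequalities force $\rho\to\infty$, and the terms in $\rho^{3/4}$ are negligible.

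For the upper bounds in (ii) and (iii), fix $\gamma\in(0,1)$ and use NeighBayes with

$$T^2=2(1+\gamma)\,\ell\log(1/\epsilon)/\kappa_\omega(\ell).$$

Then $T/\sqrt L\to\infty$. By (11) and Lemma 1, eventually $R(\delta,0)\le\epsilon$, and

$$\sup_\theta R(\delta,\theta)\le\frac{(T+C\sqrt L)^2}L\sim(1+\gamma)\frac{2\log(1/\epsilon)}{\kappa_\omega(\ell)L_0}.$$

Now let $\gamma\to0$. For any fixed $r$ these rules eventually satisfy (A), and $\kappa_\omega(\ell)\to4\omega$ as $r\to\infty$. This gives the upper bounds under (A).

For the upper bound in (i), replace $d$ by $d(x)=xI(|x|>T)$. Then $|d(x)-x|\le T$, and (10) holds with $\lambda=T$. The same calculation applies with $\ell$ in place of $\kappa_\omega(\ell)$.

For the lower bound in (i), choose $\lfloor m/\ell\rfloor$ blocks at mutual cyclic distance greater than $r$. Let $\theta$ have norm $u$ on each of them and vanish elsewhere, where $u^2=2(1-\gamma)\log(1/\epsilon)$. For a chosen block $b$, the event $\{|\delta_b|>1\}$ has probability at most $L_0\epsilon$ at the origin. It depends only on data whose mean under $\theta$ has norm $u$. By the Neyman–Pearson lemma, its probability under $\theta$ is at most

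$$\Phi(\Phi^{-1}(L_0\epsilon)+u)\to0,$$

where $\Phi$ is the standard normal distribution function. Hence $R(\delta,\theta)\ge(1-o(1))\,u^2/(\ell L_0)$, and we again let $\gamma\to0$. ∎

**Proof of Theorem 4.** Put $\rho=c_1(\log n)/L_0$ for a small constant $c_1>0$. If $\rho<1$, the conclusion follows from the ordinary minimax lower bound.

Otherwise, let $j$ be the largest integer with

$$5(\rho/n)^{1/2}\,2^{j(\alpha+1/2)}\le M.$$

Then $N=2^j\asymp(n/\rho)^{1/(1+2\alpha)}$, which exceeds $(\log n)^2$ for large $n$. For $0\le t\le5\sqrt\rho$, the array equal to $n^{-1/2}t\mathbf 1$ at level $j$ and zero elsewhere belongs to $\Theta^\alpha_{p,q}(M)$. By (6), for large $n$,

$$R(\delta^{(j)},0)\le nN^{-1}E_0\|\hat\theta\|_2^2\le n^{-3\gamma/4}.$$

Suppose that $R(\delta^{(j)},t\mathbf 1)\le\rho$ for all these $t$. Then (3) or (4) gives

$$\tfrac34\gamma\log n\le Cc_1\log n+\tfrac12\gamma\log n$$

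with an absolute constant $C$. This is false when $c_1<\gamma/(4C)$. So at one of these arrays the risk of $\hat\theta$ is at least $N\rho/n\asymp(\rho/n)^{2\alpha/(1+2\alpha)}$. ∎

**Proof of Theorem 5.** The estimator is the posterior mean under the product of the priors of Theorem 1, with point masses at zero for $j\ge J$. Its Bayes risk is finite, and the laws of $y$ for square-summable $\theta$ are mutually absolutely continuous. It is therefore admissible.

For $C_1$ large enough, Lemma 1 gives the oracle inequality

$$E|d(\mu+Z)-\mu|^2\le C\min(|\mu|^2,T^2)+2/n.\tag{18}$$

Indeed, if $|\mu|\le T/(12\ell)$, part (b) gives $E|d(\mu+Z)|^2\le\exp\{-T^2/4\ell+CT\sqrt L\}\le1/n$. If $|\mu|>T/(12\ell)$, part (a) bounds the risk by $CT^2$.

The rest is the usual summation for block oracle inequalities [5, 8]. Let $m_j\le2^j$ be the number of windows at level $j<J$. By (11) and (18),

$$E\|\hat\theta_j-\theta_j\|_2^2\le C\min\big(\|\theta_j\|_2^2,\ m_jT^2/n\big)+2m_j/n^2 .$$

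The last terms sum to $O(n^{-1})$, which proves the assertion at zero.

For $p\ge2$ we have $\|\theta_j\|_2^2\le M^22^{-2\alpha j}$. Also $m_jT^2\le C(1+2^j/L_0)\log n$. The total risk is thus at most

$$C\sum_{j\ge0}\min\Big(2^{-2\alpha j},\ \frac{2^j\log n}{nL_0}\Big)+\frac{C(\log n)^2}n+Cn^{-2\alpha}.$$

Splitting the sum where $2^j\asymp(nL_0/\log n)^{1/(1+2\alpha)}$ gives the first bound. With single windows, $m_jT^2\le C(2^j+\log n)$, and the same calculation gives $Cn^{-2\alpha/(1+2\alpha)}$. ∎
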